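# STRONG OPTIMALITY FOR BANG-BANG APPROXIMATIONS OF A SADDLE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrachev, Stefani, and Zezza showed that, for controls in a polyhedron and under strict switching conditions, a positive second variation in the switching times certifies a strong local minimum. We study what remains of this test when the polyhedron is refined. We consider control-affine problems with quadratic control cost and fixed end points, and restrict the control to a finite set of mesh $h$.

When strict bang-bang extremals converge to a smooth extremal, their index is eventually at least the index of the smooth second variation on time reparametrizations, minus the corank of these variations. The bound is attained if the end points are not conjugate, the control is an embedded arc, and the restricted form has zero nullity and corank. Saddles of every Morse index occur as limits of certified minimizers whose radius of optimality has order $h$, and no larger order is possible near a nonconjugate saddle. For a circular orbit of the planar oscillator, the threshold for such limits is $2\pi/\sqrt3$ rather than the conjugate time $\pi$.

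For quasi-uniform meshes, under a nonconcentration condition on the velocity of the control, the Morse index is nevertheless recovered outside a set of covectors of vanishing measure. On the round three-sphere, which violates the condition, this fails for every family of quasi-uniform meshes.

**Key words.** optimal control, bang-bang controls, strong local optima, conjugate points, polyhedral approximation, velocity averaging

**AMS subject classifications.** Primary, 49K15; Secondary, 49K30, 49K40

## 1. Introduction

This paper concerns the limits of the switching-time approach to strong optimality. The theorem of Agrachev, Stefani, and Zezza [ASZ02] applies to every polyhedron, however many vertices it has, and the only variations it tests are time reparametrizations of the reference control. For a smooth extremal, the Jacobi condition tests all variations of the control. Since a smooth problem is a limit of polyhedral ones, it is natural to ask whether the theorem can be made uniform in the polyhedron, and whether its test tends to the Jacobi condition.

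With two or more inputs both answers are negative, and the loss can be measured. The variations that survive every refinement are those pointwise parallel to the velocity of the control. They give a lower bound for the index of the approximating bang-bang extremals (Theorem 2.2). For a nonconjugate extremal whose control is an embedded arc, we build polyhedra on which no other variation survives (Theorem 2.3). A saddle can thus be a limit of strict strong minimizers whose second variations are uniformly coercive. Their neighborhoods of optimality shrink at the rate of the mesh, and no slower rate is possible (Theorem 2.4).

These polyhedra are adapted to one extremal, so we also ask how many extremals a single polyhedron can misjudge. Suppose that the vertices are quasi-uniform and that, at each value of the control, its velocity does not concentrate on a hyperplane. Then the measure of the misjudged extremals tends to zero (Theorem 2.7). No periodicity or randomness of the vertices is needed. The main tool is a matrix measure carried by the switching times, which takes the place of the inverse Legendre matrix. It tends to a rank-one projection in our construction and to the identity along most extremals. Throughout, we treat normal extremals of control-affine systems with quadratic control cost and fixed end points.

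The theorem of [ASZ02] has been extended to a double switching in [PS11] and to piecewise regular extremals in [AM26]. The latter paper and [AB18] describe smooth and bang-bang extremals by a common Jacobi curve. These works keep the control set fixed, and we know of no earlier result on the index under its refinement.

Several ingredients come from elsewhere. Time variations are used in [AG90, ASZ02]. The jump form (3.3) of the second variation, and its equivalence with the switching-time Hessian, belong to the theory presented in [OM12]. It is well known that approximations can create local minima [Bra14], and weak convergence of polyhedral curvatures is studied in [Fu93]. The reflection step of section 4.2 also appears in relaxation schemes such as [Bes04]. The Fourier argument and the hyperplane condition used in section 4.5 are those of velocity averaging [GLPS88].

## 2. Statement of the results

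Let $f_0,\dots,f_d$ be $C^\infty$ vector fields on $\mathbb R^n$, with $f_1,\dots,f_d$ everywhere linearly independent, and let $V$ be a $C^\infty$ function. Set $B=(f_1,\dots,f_d)$ and $f(x,u)=f_0(x)+B(x)u$. For a fixed $T$, the smooth problem is

$$\text{(P)}\qquad \text{Minimize } J=\int_0^T\Big(\tfrac12|u|^2-V(x)\Big)dt,\qquad \dot x=f(x,u),\quad u\in\mathbb R^d,$$

with $x(0)$ and $x(T)$ prescribed. Each extremal will be considered for the problem with its own end points.

For $\ell=(p,x)$ put $F(\ell)=B(x)^{\top}p$. The control Hamiltonian $H_u$ and its maximum $H$ satisfy

$$H_u(\ell)=p\cdot f(x,u)-\tfrac12|u|^2+V(x)=H(\ell)-\tfrac12|u-F(\ell)|^2.\tag{2.1}$$

Let $W$ be the derivative of $F$ along $\vec H$. A *smooth extremal* is an integral curve $\hat\lambda$ of $\vec H$ on $[0,T]$. Its control is $\hat u=F\circ\hat\lambda$, and we write

$$w=\dot{\hat u}=W\circ\hat\lambda .$$

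Along a pair $(\lambda,u)$, the symbols $f$, $A=\partial_xf$, $B$, $F_x$, $H_x=\partial_xH_u$, and $H_{xx}=\partial_x^2H_u$ denote values at $(\lambda(t),u(t))$. Derivatives are taken at fixed $u$.

For $v\in L^2=L^2([0,T],\mathbb R^d)$, let $\eta$ solve $\dot\eta=A\eta+Bv$, $\eta(0)=0$. The linearized end point map and the second variation at $\hat\lambda$ are

$$Ev=\eta(T),\qquad Q(v)=\int_0^T\big(|v|^2-H_{xx}[\eta,\eta]-2v\cdot F_x\eta\big)\,dt.$$

For a closed subspace $\mathcal S\subset L^2$, let $\operatorname{ind}(\mathcal S)$ and $\operatorname{nul}(\mathcal S)$ be the negative index and the nullity of $Q$ on $\mathcal S\cap\ker E$. They are finite because $Q(v)-\|v\|_2^2$ is a compact form. Put $\operatorname{cork}(\mathcal S)=n-\dim E(\mathcal S)$. The *Morse index* of $\hat\lambda$ is $\operatorname{ind}(L^2)$.

We call $\hat\lambda$ *nonconjugate* if the map $\mathrm{Exp}:p(0)\mapsto x(T)$, with $x(0)$ fixed, has an invertible differential there. It is classical that then $\operatorname{nul}(L^2)=\operatorname{cork}(L^2)=0$.

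### 2.1. The polyhedral problems

Fix a closed ball $D\subset\mathbb R^d$. All smooth extremals under consideration have their controls in the interior of $D$. A finite set $Z\subset D$ is an *$h$-net* if every point of $D$ is within $h$ of $Z$. It is an *$(h,\alpha)$-net*, where $0<\alpha\le1$, if its points are also at least $\alpha h$ apart. Quasi-uniformity means that $\alpha$ stays fixed as $h\to0$.

In problem $(\mathrm P_Z)$ the control is a measurable family of probability measures $\mu_t$ on $Z$, and the dynamics and running cost of (P) are averaged with respect to $\mu_t$. This is the Bolza problem of [ASZ02, section 2.3], with one vertex for each point of $Z$. By (2.1), the maximum principle selects the points of $Z$ nearest to $F$.

**DEFINITION 2.1.** Let $0=t_0<\dots<t_{r+1}=T$, and let $u=z_i\in Z$ between $t_i$ and $t_{i+1}$. Let $\dot\lambda=\vec H_u(\lambda)$, $\gamma=F\circ\lambda$, and $\Delta_i=z_i-z_{i-1}$. We call $\lambda$ a *strict extremal* if

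1. for $t\in[0,T]\setminus\{t_1,\dots,t_r\}$, $u(t)$ is the only point of $Z$ nearest to $\gamma(t)$;
2. for $1\le i\le r$, the points nearest to $\gamma(t_i)$ are exactly $z_{i-1}$ and $z_i$;
3. for $1\le i\le r$, $\kappa_i:=\{H_{z_{i-1}},H_{z_i}\}(\lambda(t_i))=\Delta_i\cdot\dot\gamma(t_i\pm)>0$.

These are Assumptions 2.1–2.3 of [ASZ02].

Move each switching time $t_i$ to $t_i+\varepsilon_i$. Let $E_Z$ be the differential of $x(T)$ at $\varepsilon=0$, and let $Q_Z$ be the Hessian there of $J-p(T)\cdot x(T)$, with $p(T)$ held fixed. Write $\operatorname{ind}\lambda$ and $\operatorname{nul}\lambda$ for the index and nullity of $Q_Z$ on $\ker E_Z$. We say that $\lambda$ is *certified* if both vanish.

The *radius* $\operatorname{rad}\lambda$ is the supremum of the $\rho\ge0$ such that every other admissible pair whose trajectory is within uniform distance less than $\rho$ has strictly larger cost. In this language, [ASZ02, Theorem 2.6] says that a certified extremal has positive radius.

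### 2.2. The lower bound and its sharpness

The closure of the space of infinitesimal reparametrizations of $\hat u$ is

$$\mathcal R=\{v\in L^2:\ v(t)\in\mathbb R\,w(t)\ \text{a.e.}\}.$$

**THEOREM 2.2.** *Let $\hat\lambda$ be a smooth extremal. Let $\lambda_k$ be strict extremals of arbitrary $h_k$-nets, with $h_k\to0$ and $\lambda_k(0)\to\hat\lambda(0)$. Then*

$$\liminf_{k\to\infty}\operatorname{ind}\lambda_k\ \ge\ \operatorname{ind}(\mathcal R)-\operatorname{cork}(\mathcal R).$$

**THEOREM 2.3.** *Let $\hat\lambda$ be nonconjugate, with $\hat u$ injective and $w$ nowhere zero. There is $\alpha>0$ such that, for every small $h$, some $(h,\alpha)$-net has a strict extremal $\lambda_h=\hat\lambda+O(h)$ with the same end points as $\hat\lambda$ and*

$$\operatorname{ind}\lambda_h+\operatorname{nul}\lambda_h\le\operatorname{ind}(\mathcal R)+\operatorname{nul}(\mathcal R).$$

*If $Q$ is positive definite on $\mathcal R\cap\ker E$, then $\lambda_h$ is certified, and for some $c>0$ independent of $h$,*

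$$\kappa_i\ge c|\Delta_i|,\qquad Q_Z(\varepsilon)\ge c\sum_i\kappa_i\varepsilon_i^2\ \text{ on }\ker E_Z,\qquad \operatorname{rad}\lambda_h\ge ch.\tag{2.2}$$

**THEOREM 2.4.** *Let $\hat\lambda$ be nonconjugate and have positive Morse index. There are $C,\delta>0$ with the following property. If $h\le\delta$, and $\lambda$ is a strict extremal of any $h$-net with the same end points as $\hat\lambda$ and $|\lambda(0)-\hat\lambda(0)|\le\delta$, then $\operatorname{rad}\lambda\le Ch$.*

*Remark* 2.5. Under the hypotheses of Theorem 2.3, suppose that $\operatorname{nul}(\mathcal R)=\operatorname{cork}(\mathcal R)=0$. Then the least limiting index is exactly $\operatorname{ind}(\mathcal R)$. In particular, $\hat\lambda$ is a limit of certified extremals if and only if $\operatorname{ind}(\mathcal R)=0$.

If $d=1$ and $w\ne0$ a.e., then $\mathcal R=L^2$, so no index is lost at a nonconjugate extremal.

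### 2.3. Typical extremals

Since $B$ has rank $d$, the map $F$ is a submersion.

**ASSUMPTION 2.6** (nonconcentration). *For every $u\in D$ and every nonzero $a\in\mathbb R^d$, the set $\{a\cdot W=0\}$ has measure zero in the manifold $F^{-1}(u)$.*

For $\dot x=u$ we have $W=-\nabla V$. The assumption then holds for every analytic potential that is not invariant under a line of translations.

**THEOREM 2.7.** *Let Assumption 2.6 hold and fix $\alpha$. Let $K\subset T^*\mathbb R^n$ be a compact set of initial covectors of nonconjugate smooth extremals. For small $h$ and any $(h,\alpha)$-net, almost every $\ell\in K$ is the initial covector of a unique strict extremal $\lambda_\ell$. Moreover, the Lebesgue measure of*

$$\{\ell\in K:\ \operatorname{nul}\lambda_\ell\neq0,\ \text{ or }\operatorname{ind}\lambda_\ell\text{ differs from the Morse index at }\ell\}$$

*tends to zero as $h\to0$, uniformly over these nets.*

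*Remark* 2.8. We do not settle whether quasi-uniformity is needed in Theorem 2.7, or whether the corank term is needed in Theorem 2.2. Assumption 2.6 cannot be omitted, as Example 2.11 shows.

### 2.4. Three examples

*Example* 2.9 (arbitrary Morse index). Let $\dot x=u\in\mathbb R^2$, $V=(x_2^2-x_1^2)/2$, and $\hat x(t)=(e^t,0)$. Take $j\pi<T<(j+1)\pi$ with $j\ge1$. Here

$$Q(v)=\int_0^T(|v|^2+\eta_1^2-\eta_2^2)\,dt,$$

so the extremal is nonconjugate and has Morse index $j$. On $\mathcal R$ we have $\eta_2=0$, hence $Q\ge\|v\|_2^2$. For all nearby extremals, $w/|w|$ is uniformly close to $(1,0)$. Their controls are therefore embedded, and $Q\ge\frac12\|v\|_2^2$ on their spaces $\mathcal R$.

Thus each saddle in an open set is a limit of certified extremals satisfying (2.2), with radius between $ch$ and $Ch$. The radius in [ASZ02, Theorem 2.6] therefore has no lower bound independent of the polyhedron, even when the fields stay in a fixed compact family and the first two estimates in (2.2) hold uniformly. This system satisfies Assumption 2.6, so the exceptional set in Theorem 2.7 can be nonempty.

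*Example* 2.10 (an exact threshold). Let $\dot x=u\in\mathbb C$, $V=|x|^2/2$, $\hat x=e^{it}$, and $\pi<T<2\pi$. The extremal is nonconjugate, has Morse index two, and has an embedded control.

Write $\eta=(a+ib)e^{it}$. Then $v\in\mathcal R$ means $a=-\dot b$, in which case $v=-(\ddot b+b)e^{it}$. The values $b(T),\dot b(T)$ are arbitrary, so $\operatorname{cork}(\mathcal R)=0$. On $\mathcal R\cap\ker E$,

$$Q=\int_0^T(\ddot b^2-3\dot b^2)\,dt,\qquad b\in H^2_0(0,T).$$

Wirtinger's inequality for $\dot b$ gives $\int\ddot b^2\ge(2\pi/T)^2\int\dot b^2$, with equality for $b=1-\cos(2\pi t/T)$. Hence the orbit is a limit of certified extremals if $\pi<T<2\pi/\sqrt3$. If $2\pi/\sqrt3<T<2\pi$, it is not such a limit for any sequence of nets with $h\to0$.

*Example* 2.11 (failure for every quasi-uniform net). Identify $\mathbb R^3$ with the unit sphere $SU(2)$ minus a point. Let $f_1,f_2,f_3$ be a left-invariant orthonormal frame, and let $f_0=0$, $V=0$. Then $W=0$. Along $\vec H_z$ we have $\dot\gamma=\pm2\gamma\times z$, so $|\gamma-z|$ is constant.

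For any $(h,\alpha)$-net, a covector with $\operatorname{dist}(F(\ell),Z)<\alpha h/2$ therefore generates a strict extremal without switchings, which is certified. Let $K$ be a small closed ball of covectors whose geodesics avoid the removed point and have length in $(\pi,2\pi)$. All of them have Morse index two. Yet the certified covectors fill a fraction of $K$ bounded below as $h\to0$, because every ball of radius $2h$ in $D$ contains a ball of radius $\alpha h/2$ centered in $Z$.

## 3. The second variation in the limit

This section collects the formulas that allow us to compare $Q_Z$ with $Q$. From (2.1),

$$\vec H_u=\vec H+\sum_{a=1}^d(u_a-F_a)\vec F_a,\qquad \dot\gamma=W(\lambda)+\Omega(\lambda)(u-\gamma),\tag{3.1}$$

where $\Omega$ is the smooth skew matrix of Poisson brackets of the components of $F$.

Along a strict extremal of an $h$-net, $|u-\gamma|\le h$ as long as $\gamma\in D$. By Gronwall's lemma, for small $h$ the pair $(\lambda,u)$ is uniformly within $O(h)$ of the smooth pair with the same initial covector, and $\dot\gamma=W(\lambda)+O(h)$. These estimates are uniform on compact sets of initial covectors.

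**LEMMA 3.1.** *Consider a smooth or a strict extremal. For a smooth scalar function $\varepsilon$ vanishing at $0$ and $T$, let $\dot\zeta=A\zeta+\dot\varepsilon f$, $\zeta(0)=0$, and set*

$$\mathcal Q(\varepsilon)=-\int_0^T\big(H_{xx}[\zeta,\zeta]+2\dot\varepsilon H_x\zeta\big)\,dt.\tag{3.2}$$

*In the smooth case, $\mathcal Q(\varepsilon)=Q(-\varepsilon w)$ and $\zeta(T)=E(-\varepsilon w)$. In the strict case, with $\varepsilon_i=\varepsilon(t_i)$, we have $\mathcal Q(\varepsilon)=Q_Z(\varepsilon)$ and $\zeta(T)=E_Z\varepsilon=\eta(T)$, and*

$$Q_Z(\varepsilon)=\sum_i\kappa_i\varepsilon_i^2-\int_0^TH_{xx}[\eta,\eta]\,dt-2\int_0^TF_x\eta\cdot dm .\tag{3.3}$$

*Here $m=-\sum_i\varepsilon_i\Delta_i\delta_{t_i}$ and $d\eta=A\eta\,dt+B\,dm$, $\eta(0)=0$. At a jump, $\eta$ takes the mean of its one-sided limits.*

*Proof.* In the strict case, the time change $t\mapsto t+s\varepsilon(t)$ moves $t_i$ by $s\varepsilon_i$. In the original time variable, the varied state solves $\dot x^s=(1+s\dot\varepsilon)f(x^s,u)$. Up to a constant, $J-p(T)\cdot x^s(T)$ equals

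$$-\int_0^T\big(\dot p\cdot x^s+(1+s\dot\varepsilon)H_u(p,x^s)\big)\,dt.$$

Since $\partial_sx^s|_{s=0}=\zeta$ and $\dot p=-H_x$, its second derivative at $s=0$ is (3.2).

In both cases put $\eta=\zeta-\varepsilon f$, so that $d\eta=A\eta\,dt-\varepsilon B\,du$. With mean values at the jumps, the product rule gives

$$d(H_x\zeta)=\big(H_{xx}[f,\zeta]+\dot\varepsilon H_xf\big)dt+F_x\zeta\cdot du,$$

$$d(H_xf)=H_{xx}[f,f]\,dt+F_xf\cdot du+H_xB\,du.$$

Write $-2\int\dot\varepsilon H_x\zeta\,dt=2\int\varepsilon\,d(H_x\zeta)$, and then $2\int\varepsilon\dot\varepsilon H_xf\,dt=-\int\varepsilon^2d(H_xf)$. Using $\dot\gamma=F_xf-(H_xB)^\top$, we obtain

$$\mathcal Q(\varepsilon)=\int\varepsilon^2\dot\gamma\cdot du-\int H_{xx}[\eta,\eta]\,dt+2\int\varepsilon F_x\eta\cdot du .$$

In the smooth case $du=w\,dt$ and $\dot\gamma=w$, so this is $Q(-\varepsilon w)$. In the strict case it is (3.3). □

**LEMMA 3.2.** *On a finite-dimensional space, let quadratic forms $q_k$ converge to $q$, and let linear maps $e_k$ into $\mathbb R^n$ converge to $e$. For large $k$,*

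$$\operatorname{ind}(q_k|\ker e_k)\ge\operatorname{ind}(q|\ker e)-(n-\operatorname{rank}e).$$

*Proof.* Let $P$ be a projection onto the image of $e$. The spaces $\ker Pe_k$ converge to $\ker e$, so the index of $q_k$ on them is eventually at least $\operatorname{ind}(q|\ker e)$. The codimension of $\ker e_k$ in $\ker Pe_k$ is at most $n-\operatorname{rank}e$. □

*Remark* 3.3. If $\mathcal S_0$ is a dense subspace of $\mathcal S$, then $E(\mathcal S_0)=E(\mathcal S)$ and $\mathcal S_0\cap\ker E$ is dense in $\mathcal S\cap\ker E$. Hence some finite-dimensional subspace of $\mathcal S_0$ has the same index and corank as $\mathcal S$.

The *switching measure* of a strict extremal is the positive semidefinite matrix measure

$$M=\sum_i\frac{\Delta_i\Delta_i^\top}{\kappa_i}\,\delta_{t_i}.$$

**LEMMA 3.4.** *In the situation of Theorem 2.2, suppose that $M_k([0,t])\to\int_0^t\Pi(s)\,ds$ for a dense set of times containing $T$, where $\Pi$ is a continuous family of orthogonal projections. Let $\mathcal S=\{v\in L^2:\Pi v=v\}$. For large $k$,*

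$$\operatorname{ind}(\mathcal S)-\operatorname{cork}(\mathcal S)\le\operatorname{ind}\lambda_k\le\operatorname{ind}\lambda_k+\operatorname{nul}\lambda_k\le\operatorname{ind}(\mathcal S)+\operatorname{nul}(\mathcal S).$$

*If the last number is zero, then $Q_{Z_k}\ge c\sum\kappa_i\varepsilon_i^2$ on $\ker E_{Z_k}$ for large $k$, with $c>0$ independent of $k$.*

*Proof.* By monotonicity, $M_k([0,t])$ converges uniformly in $t$. Put $|\varepsilon|_k^2=\sum\kappa_i\varepsilon_i^2$. For an interval $I$ and a continuous $\varphi$, the Cauchy–Schwarz inequality gives

$$|m|(I)\le|\varepsilon|_k\big(\operatorname{tr}M_k(I)\big)^{1/2},\qquad \Big|\int\varphi\cdot dm\Big|\le|\varepsilon|_k\Big(\int\varphi^\top dM_k\,\varphi\Big)^{1/2}.$$

Suppose that $|\varepsilon^k|_k$ is bounded. By the first inequality, a subsequence of the measures $m_k$ converges weakly, and their primitives converge uniformly. By the second, the limit is $v\,dt$ with $v\in\mathcal S$ and $\|v\|_2\le\liminf|\varepsilon^k|_k$. The functions $\eta_k$ then converge uniformly, and (3.3) yields

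$$E_{Z_k}\varepsilon^k\to Ev,\qquad Q_{Z_k}(\varepsilon^k)-|\varepsilon^k|_k^2\to Q(v)-\|v\|_2^2 .\tag{3.4}$$

For the lower bound, take a continuous $v\in\mathcal S$ and set $\varepsilon_i^k=-\Delta_i\cdot v(t_i)/\kappa_i$. Then $m_k=M_kv$ converges weakly to $v\,dt$, and $|\varepsilon^k|_k^2\to\|v\|_2^2$. So $Q_{Z_k}(\varepsilon^k)\to Q(v)$. Since $\varepsilon^k$ is linear in $v$, Lemma 3.2 and Remark 3.3 apply.

For the remaining assertions, suppose that along a subsequence $Q_{Z_k}\le o(1)|\cdot|_k^2$ on a $j$-dimensional subspace of $\ker E_{Z_k}$. Passing to the limit in orthonormal bases gives a linear map $a\mapsto v_a$ from $\mathbb R^j$ to $\mathcal S\cap\ker E$. For $|a|=1$ we have $\|v_a\|_2\le1$, and (3.4) gives

$$1+Q(v_a)-\|v_a\|_2^2\le0 .$$

Thus $v_a\neq0$ and $Q(v_a)\le0$. Consequently $j\le\operatorname{ind}(\mathcal S)+\operatorname{nul}(\mathcal S)$. This proves the upper bound, and the case $j=1$ proves coercivity. □

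We also need an expansion for arbitrary competitors. Along a smooth or strict extremal $(p,x,u)$, set

$$g_z(t)=\tfrac12|z-\gamma(t)|^2-\tfrac12|u(t)-\gamma(t)|^2 .$$

**LEMMA 3.5.** *Let $x+y$ be a nearby trajectory with the same end points, driven by probability measures $\mu_t$ on $D$. Put $\rho=\|y\|_\infty$, $v=\int z\,d\mu_t-u$, and $G=\iint g_z\,d\mu_t\,dt$. The increment of the cost is*

$$G-\int_0^T\Big(\tfrac12H_{xx}[y,y]+v\cdot F_xy\Big)dt+O(\rho^3+\rho^2\|v\|_1).\tag{3.5}$$

*Proof.* The competitor's running cost is $p\cdot(\dot x+\dot y)-\int H_z(p,x+y)\,d\mu_t$. Integration by parts gives $\int p\cdot\dot y\,dt=\int H_xy\,dt$, and

$$H_z(p,x+y)=H_u(p,x+y)+(z-u)\cdot\big(F(p,x+y)-\gamma\big)-g_z .$$

Taylor's formula in $y$ gives (3.5). □

## 4. Proof of the theorems

### 4.1. The lower bound

The functions $-\varepsilon w$, with $\varepsilon\in C_c^\infty(0,T)$, are dense in $\mathcal R$. By Remark 3.3, a finite-dimensional space of such $\varepsilon$ realizes $\operatorname{ind}(\mathcal R)$ and $\operatorname{cork}(\mathcal R)$.

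The pairs $(\lambda_k,u_k)$ converge uniformly to $(\hat\lambda,\hat u)$, and no derivative of the control appears in (3.2) or in the equation for $\zeta$. Hence $\mathcal Q$ and $\zeta(T)$ converge on this space. Lemmas 3.1 and 3.2 prove Theorem 2.2. □

### 4.2. Construction of the polyhedra

Assume the hypotheses of Theorem 2.3. We construct the extremal first and the net afterwards. Let

$$N=\big\lceil4T\|w\|_\infty/h\big\rceil,\qquad \tau=T/N,\qquad t_i=i\tau ,$$

so that $\tau$ is comparable to $h$. For $p$ near $\hat p(0)$, start from $\lambda(0)=(p,\hat x(0))$ and follow $\vec H_{z_i}$ on $[t_i,t_{i+1}]$, where

$$z_0=\gamma(0)+\tfrac\tau2W(\lambda(0)),\qquad z_i=2\gamma(t_i)-z_{i-1}\quad(i\ge1).$$

Thus $\gamma(t_i)$ is the midpoint of $z_{i-1}$ and $z_i$.

Write $W_i,\Omega_i$ for the values at $\lambda(t_i)$, and put $a_i=z_i-\gamma(t_i)$ and $b_i=a_i-\frac\tau2W_i$. Then $\gamma(t_{i+1})-\gamma(t_i)=a_i+a_{i+1}$. As long as $\lambda$ and the $z_i$ stay in a fixed compact set, the trapezoidal rule and (3.1) give

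$$a_i+a_{i+1}=\tfrac\tau2(W_i+W_{i+1})+\tfrac\tau2(\Omega_ia_i-\Omega_{i+1}a_{i+1})+O(\tau^3).$$

Since $\Omega_iW_i-\Omega_{i+1}W_{i+1}=O(\tau)$, it follows that

$$|b_{i+1}|\le(1+C\tau)|b_i|+C\tau^3,\qquad b_0=0.$$

Therefore $b_i=O(\tau^2)$ and $u-\gamma=O(\tau)$. By (3.1), $\lambda$ is within $O(\tau)$ of the smooth extremal starting at $\lambda(0)$. For small $\tau$ it cannot leave the compact set, so the estimates hold on $[0,T]$.

The resulting end point $\mathrm{Exp}_\tau(p)$ is continuous in $p$ and equals $\mathrm{Exp}(p)+O(\tau)$. The map

$$p\mapsto \mathrm{Exp}^{-1}\big(\hat x(T)+\mathrm{Exp}(p)-\mathrm{Exp}_\tau(p)\big)$$

sends a closed ball of radius $C\tau$ about $\hat p(0)$ into itself. By Brouwer's theorem it has a fixed point. We use this $p$ to define $\lambda_h$ and $u_h$. The end points are then the required ones, and

$$\lambda_h=\hat\lambda+O(\tau),\qquad \dot\gamma=w+O(\tau),\qquad \Delta_i=2a_i=\tau w(t_i)+O(\tau^2).\tag{4.1}$$

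Starting from $z_0,\dots,z_{N-1}$, successively add points of $D$ at distance greater than $h$ from all previous points. The process ends with an $h$-net $Z$. Since $\hat u$ is an embedding and

$$z_j-z_i=\hat u(t_j)-\hat u(t_i)+O(\tau^2|j-i|),$$

we have $|z_j-z_i|\ge c\tau|j-i|$. So $Z$ is an $(h,\alpha)$-net for a fixed $\alpha$.

We now check Definition 2.1. For $t\in[t_i,t_{i+1}]$,

$$|\gamma(t)-z_i|\le\tfrac\tau2|w(t_i)|+O(\tau^2).$$

Every $z\in Z\setminus\{z_{i-1},z_i,z_{i+1}\}$ satisfies $|z-z_i|\ge3|\gamma(t)-z_i|$. For an added point this follows from the choice of $N$. For $z_j$ with $|j-i|$ above a large fixed constant, it follows from $|z_j-z_i|\ge c\tau|j-i|$. For the other $z_j$, use $|z_j-z_i|=|j-i|\tau|w(t_i)|+O(\tau^2)$. For all these points,

$$g_z(t)=\tfrac12|z-z_i|^2-(z-z_i)\cdot(\gamma(t)-z_i)\ge\tfrac16|z-z_i|^2 .\tag{4.2}$$

On either arc adjacent to a switching time $t_i$, let $z$ be the control used on the other arc. The midpoint property and (4.1) give

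$$g_z(t)=(1+O(\tau))\,\kappa_i|t-t_i|,\qquad \kappa_i=\tau|w(t_i)|^2+O(\tau^2).\tag{4.3}$$

Hence $\lambda_h$ is strict and $\kappa_i\ge c|\Delta_i|$.

By (4.1) and (4.3), $M([0,t])$ converges to $\int_0^t\Pi\,ds$ with $\Pi=ww^\top/|w|^2$. Lemma 3.4, with $\mathcal S=\mathcal R$, proves all of Theorem 2.3 except the estimate of the radius.

### 4.3. The radius of optimality

*End of the proof of Theorem 2.3.* Suppose that the estimate fails. Then along a sequence $h\to0$ there are other admissible pairs whose cost is no larger than that of $\lambda_h$ and for which $\rho=o(h)$, in the notation of Lemma 3.5. Here $\rho>0$: otherwise (3.5) gives $G=0$, and the controls coincide. By (3.5),

$$0\le G\le C_1(\rho^2+\rho\|v\|_1).\tag{4.4}$$

Let $\varphi$ be measurable with $|\varphi|\le L$, where $L$ is fixed. Then

$$\rho\int\varphi\cdot v\,dt-G\le\int\max_{z\in Z}\big(\rho\varphi\cdot(z-u_h)-g_z\big)\,dt .$$

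Since $\rho=o(h)$, (4.2) shows that only the neighbors of $u_h(t)$ in the sequence $(z_i)$ can make the maximum positive. We estimate their contributions by (4.3) and the formula $\int_0^\infty(b-\kappa s)_+\,ds=b_+^2/(2\kappa)$.

Each switching time contributes at most $C\rho^2L^2\tau$. For an interval $I$, take $\varphi=Lv/|v|$ where $t\in I$ and $v\ne0$, and $\varphi=0$ elsewhere. This gives

$$\rho L\int_I|v|\,dt\le G+C\rho^2L^2(|I|+\tau).\tag{4.5}$$

For a fixed continuous $\varphi$, the contribution of $t_i$ is at most $\rho^2\big((\varphi(t_i)\cdot\Delta_i)^2/(2\kappa_i)+o(\tau)\big)$. Summing, we get

$$\rho\int\varphi\cdot v\,dt\le G+\rho^2\Big(\tfrac12\|\Pi\varphi\|_2^2+o(1)\Big).\tag{4.6}$$

Taking $I=[0,T]$ and $L=C_1+1$ in (4.5), and using (4.4), gives $\|v\|_1=O(\rho)$ and $G=O(\rho^2)$. For every fixed $L$ and small $h$ we then have

$$\rho^{-1}\int_I|v|\,dt\le C/L+CL(|I|+\tau).$$

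Since $\dot y=Ay+Bv+O(\rho^2+\rho|v|)$, the sequence $y/\rho$ is equicontinuous. Along a subsequence, $y/\rho\to\eta$ uniformly, $G/\rho^2\to\Gamma$, and $v/\rho$ converges weakly as a measure. By (4.6) and the Riesz representation theorem, this limit is $v_*\,dt$ with $v_*\in\mathcal R$ and $\frac12\|v_*\|_2^2\le\Gamma$.

The function $\eta$ solves the linearized equation with input $v_*$, vanishes at both ends, and has $\|\eta\|_\infty=1$. Thus $0\ne v_*\in\mathcal R\cap\ker E$. Dividing (3.5) by $\rho^2$ gives $Q(v_*)\le0$, a contradiction. □

*Proof of Theorem 2.4.* The smooth extremal starting at $\lambda(0)$ ends within $O(h)$ of $\hat x(T)$. Since $\mathrm{Exp}$ is a local diffeomorphism, $\lambda(0)=\hat\lambda(0)+O(h)$. Hence the state and the control of $\lambda$ are within $O(h)$ of those of $\hat\lambda$. By Lemma 3.5 applied at $\hat\lambda$, the cost of $\lambda$ is $J(\hat u)+O(h^2)$.

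Choose a smooth $v\in\ker E$ with $Q(v)<0$. Since $E$ is onto, the implicit function theorem gives controls $u_s=\hat u+sv+O(s^2)$, in the uniform norm, with the same end points. By Lemma 3.5, $J(u_s)\le J(\hat u)-cs^2$ for small $s$.

Every point $u\in D$ at distance at least $2h$ from $\partial D$ is a convex combination of points of $Z$ within $3h$ of $u$. Indeed, for every unit vector $e$, a point $z\in Z$ within $h$ of $u+2he$ satisfies $|z-u|\le3h$ and $(z-u)\cdot e>0$. So no hyperplane separates $u$ from these points.

Choosing such combinations measurably realizes the trajectory of $u_s$ in $(\mathrm P_Z)$, at an additional cost of at most $9h^2T/2$. Take $s=C'h$ with $C'$ large. The resulting competitor is cheaper than $\lambda$ and lies within $O(h)$ of its trajectory. □

### 4.4. The flow of a net

We turn to Theorem 2.7. Cover the smooth extremals starting in $K$ by the interiors of finitely many compact coordinate boxes $U\times U'$. The coordinates are $(u,y)$ with $u=F(\ell)$, and $U$ is a cube in the interior of $D$. Let $\mathcal K$ be the union of the boxes. For small $h$ it also contains the bang-bang extremals starting in $K$.

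Let $\omega(\theta)$ be the supremum of

$$\big|\{y\in U':\ |\nu\cdot W(u,y)|\le\theta\}\big|$$

over the boxes, $u\in U$, and unit vectors $\nu$. This measure is upper semicontinuous in $(u,\nu,\theta)$. Assumption 2.6 and compactness therefore give $\omega(\theta)\to0$ as $\theta\to0$.

**LEMMA 4.1.** *Almost every $\ell\in K$ generates a unique strict extremal. For every Borel function $\psi\ge0$,*

$$\int_K\int_0^T\psi(\lambda_\ell(t))\,dt\,d\ell\le T\int_{\mathcal K}\psi\,d\ell .\tag{4.7}$$

*Proof.* In this proof the net is fixed, and constants may depend on it. For almost every $\ell$, $F(\ell)$ has a unique nearest point $z$. Follow $\vec H_z$ until the nearest point ceases to be unique. If there are exactly two nearest points and their bracket is nonzero, switch and continue. Every strict extremal is obtained in this way.

Away from the switching times, the map $\ell\mapsto\lambda_\ell(t)$ is a local symplectic diffeomorphism [ASZ02, Lemma 4.1 and Corollary 4.2]. It is injective, because the same rule determines the trajectory backward in time. This proves (4.7), with the time integral restricted to the interval on which the procedure works.

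Suppose that the procedure stops, or that its switchings accumulate, at a time $t^*\in(0,T]$. Then either $\gamma(t^*)$ has at least three nearest points, or it has two, $z$ and $z'$, with $\{H_z,H_{z'}\}(\lambda(t^*))=0$. Consider the interval $(t^*-a,t^*)$.

In the first case, $\gamma$ stays within $Ca$ of one of finitely many affine subspaces of codimension two. In the second case, for small $a$ only $z$ and $z'$ are used, and $(z'-z)\cdot\dot\gamma=\{H_z,H_{z'}\}=O(a)$. So $\gamma$ stays within $Ca^2$ of their bisector.

In both cases $\lambda_\ell$ spends time $a$ in a subset of $\mathcal K$ that is independent of $\ell$ and has volume $O(a^2)$. Dividing (4.7) by $a$ and using Fatou's lemma, we see that these $\ell$ form a null set.

Finally, suppose that a switching falls exactly at $T$. For a rational $t$ close to $T$, the point $\lambda_\ell(t)$ then lies on one of finitely many hypersurfaces depending on $t$. These $\ell$ also form a null set. □

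### 4.5. Averaging the switching measure

Below, $C$ may depend on $\alpha$, $K$, and the system, but not on the net or on the auxiliary parameters. The symbols $O(\cdot)$ and $o(1)$ refer to $h\to0$ with those parameters fixed.

Let $q$ be a Borel nearest point map onto $Z$. Fix a unit vector $e$ and a time $t_*\in(0,T]$. For $0<s\le1$ put

$$q_s(u)=\frac{q(u+she)-q(u)}{sh}.$$

Near $F(\mathcal K)$ we have $|q_s|\le3/s$. We shall show that $\int_0^{t_*}q_s(\gamma)\,dt$ is close both to $t_*e$ and to $M([0,t_*])e$.

An *edge* is an ordered pair of distinct points $z,z'\in Z$ with $|z-z'|\le3h$. There are at most $Ch^{-d}$ edges. To an edge we attach $\nu=(z'-z)/|z'-z|$ and the sets

$$S_a=\{u:\ |u-z|\le2h,\ u\text{ is within }ah\text{ of the bisector of }z,z'\},$$

$$Y_\delta=\big\{u:\ \big||u-z''|-|u-z|\big|<\delta h\ \text{ for some }z''\in Z\setminus\{z,z'\}\big\}.$$

For $a\le\delta\le\delta_0(\alpha)$,

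$$|S_a|\le Cah^d,\qquad |S_a\cap Y_{2\delta}|\le Ca\delta h^d .\tag{4.8}$$

To prove the second estimate, rescale by $h$ and note that only boundedly many $z''$ occur. Three distinct collinear points cannot be equidistant from a point. By compactness, $z'-z$ and $z''-z$ are therefore uniformly independent when $\delta_0$ is small. The point $u$ is then confined to two uniformly transverse slabs, of widths $2a$ and $C\delta$.

**LEMMA 4.2.** *For fixed $s$, uniformly over $(h,\alpha)$-nets,*

$$\int_K\Big|\int_0^{t_*}q_s(\gamma)\,dt-t_*e\Big|\,d\ell\to0\qquad(h\to0).$$

*Proof.* Put $\chi=(q-\mathrm{id})/h$, so that $|\chi|\le1$ on $D$, and

$$\Psi:=q_s-e=\frac{\chi(\cdot+she)-\chi}{s}.$$

Cut each $U$ into cubes of side comparable to $\sqrt h$. On a cube with center $u_c$, set $\widetilde W(u,y)=W(u_c,y)$. Where boxes overlap, use the first one. For $L\ge1$ define

$$\Psi_L(\ell)=\frac1L\int_0^L\Psi\big(F(\ell)+rh\widetilde W(\ell)\big)\,dr .$$

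Fix a cube and $y$. For small $h$, $\Psi_L$ is obtained by applying a Fourier multiplier to the restriction of $\chi$ to the doubled cube. At frequency $k/h$, the modulus of its symbol is at most

$$\min\{|k|,2/s\}\,\min\Big\{1,\frac{2}{L|k\cdot W(u_c,y)|}\Big\}.$$

Integrate the square of this bound in $y$. If $|k|\le L^{-1/2}$, the result is at most $C/L$. Otherwise, separate the $y$ for which $|k\cdot W|\le L^{-1/4}|k|$. In both cases the result is at most

$$\beta_L^2:=Cs^{-2}\big(\omega(L^{-1/4})+L^{-1/2}\big).$$

Plancherel's theorem and summation over the cubes give $\int_{\mathcal K}|\Psi_L|\le C\beta_L$.

For $0\le r\le L$ and $t+rh\le T$,

$$\gamma(t+rh)=(F+rh\widetilde W)(\lambda_\ell(t))+O(h^{3/2}).$$

The function $\Psi$ is locally constant off the walls of the Voronoi cells of $Z$ and their translates by $-she$. By (4.8), the part of the $O(h^{3/2})$-neighborhood of these walls that lies near $F(\mathcal K)$ has measure $O(h^{1/2})$. For fixed $y$, the map $F+rh\widetilde W$ translates each cube by $O(h)$, so it has bounded multiplicity. Thus $\Psi(\gamma(t+rh))=\Psi\big((F+rh\widetilde W)(\lambda_\ell(t))\big)$ unless $\lambda_\ell(t)$ lies in a set of volume $O(h^{1/2})$.

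Shifting the time by $rh$ changes $\int\Psi(\gamma)\,dt$ by $O(h)$. Averaging over $r$ and applying (4.7), we get

$$\int_K\Big|\int_0^{t_*}\Psi(\gamma)\,dt\Big|\,d\ell\le C\beta_L+o(1).$$

Let $h\to0$ and then $L\to\infty$. □

**LEMMA 4.3.** *If $0<\theta\le1$ and $s/\theta$ is small, then, uniformly over $(h,\alpha)$-nets,*

$$\int_K\Big|M([0,t_*])e-\int_0^{t_*}q_s(\gamma)\,dt\Big|\,d\ell\le C\Big(\frac s\theta+\omega(2\theta)\Big)+o(1).$$

*Proof.* Put $\delta=C_0s/\theta$. Choose $C_0$ so large that $sh$, plus the displacement of $\gamma$ in time $3sh/\theta$, is less than $\delta h/2$. For each edge let

$$\mathcal B_a=\{\ell\in\mathcal K:\ F\in S_a,\ \text{ and either }F\in Y_{2\delta}\text{ or }|\nu\cdot W|<2\theta\}.$$

By (4.8), for $a\le\delta$,

$$\sum_{\text{edges}}|\mathcal B_a|\le Ca\big(\delta+\omega(2\theta)\big).\tag{4.9}$$

Call $t_i$ *good* if $\kappa_i\ge\theta|\Delta_i|$ and $\gamma(t_i)\notin Y_\delta$ for the edge $(z_{i-1},z_i)$. Otherwise call it *bad*.

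*Bad switchings.* For small $h$, at a bad switching either $\gamma(t_i)\in Y_{2\delta}$ or $|\nu\cdot W|<2\theta$. Both conditions are open. As $a\to0$, with the net and $\ell$ fixed, the extremal spends time $(2+o(1))ah|\Delta_i|/\kappa_i$ in $\mathcal B_a$ near $t_i$. Since $|\Delta_i|\le2h$, Fatou's lemma, (4.7), and (4.9) give

$$\int_K\sum_{t_i\text{ bad}}\frac{|\Delta_i|^2}{\kappa_i}\,d\ell\le C\big(\delta+\omega(2\theta)\big).\tag{4.10}$$

*Good switchings.* Let $t_i$ be good and $|t-t_i|\le3sh/\theta$. By the choice of $\delta$, the points nearest to $\gamma(t)$ and to $\gamma(t)+she$ are among $z_{i-1},z_i$. On this interval

$$\nu\cdot\dot\gamma=\kappa_i/|\Delta_i|+O(h)>0,$$

so it contains no other switching time. In particular, only boundedly many good switchings lie within $3sh/\theta$ of $0$ or $t_*$, and they contribute $O(h)$.

For any other good $t_i<t_*$, the function $q_s(\gamma)$ vanishes on this interval except on a subinterval $I_i$ with end point $t_i$. There it equals $\operatorname{sign}(\Delta_i\cdot e)\Delta_i/(sh)$, and $|I_i|=(1+o(1))sh|\Delta_i\cdot e|/\kappa_i$. Therefore

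$$\int_{I_i}q_s(\gamma)\,dt=(1+o(1))\frac{\Delta_i\Delta_i^\top}{\kappa_i}\,e .\tag{4.11}$$

The $I_i$ are disjoint, since their lengths are less than $3sh/(2\theta)$. The errors in (4.11) add up to $o(1)$, because $\int|q_s(\gamma)|\,dt\le3T/s$.

*The remaining times.* Suppose that $q_s(\gamma(t))\ne0$ at a time $t\in[0,t_*]$ farther than $6sh/\theta$ from both ends. Then $z=q(\gamma(t))$ and $z'=q(\gamma(t)+she)$ form an edge, and $\gamma(t)\in S_s$.

Assume that $\lambda_\ell(t)\notin\mathcal B_s$ for this edge. Within time $sh/\theta$ of $t$, every point of $Z\setminus\{z,z'\}$ remains farther from $\gamma$ than $z$ by at least $\delta h$. Also $\nu\cdot\dot\gamma$ keeps its sign and has modulus greater than $\theta$. So $\gamma$ crosses the bisector at a good switching time $t_i$ with $|t-t_i|\le sh/\theta$, and $t$ belongs to the closure of $I_i$.

Apart from a set of times of measure $O(h)$, the rest of the integral thus comes from times at which $\lambda_\ell(t)$ lies in some $\mathcal B_s$. By (4.7), (4.9), and $|q_s|\le3/s$, the integral over $K$ of its modulus is at most $C(\delta+\omega(2\theta))+o(1)$. Together with (4.10) and (4.11), this proves the lemma. □

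### 4.6. The proof of Theorem 2.7

The first assertion is Lemma 4.1. For the second, take any sequence of $(h_k,\alpha)$-nets with $h_k\to0$. In Lemmas 4.2 and 4.3, let first $k\to\infty$, then $s\to0$, and finally $\theta\to0$. For every $t_*$ we obtain

$$M_k([0,t_*])\to t_*\,\mathrm{Id}\qquad\text{in }L^1(K).$$

Along a subsequence, for almost every $\ell\in K$, this convergence holds at $T$ and at all rational times in $(0,T)$. Apply Lemma 3.4 with $\Pi=\mathrm{Id}$. Since the smooth extremal is nonconjugate, for large $k$ the strict extremal has nullity zero and index equal to the Morse index.

By dominated convergence, the measure of the exceptional set tends to zero along the subsequence. The sequence of nets was arbitrary, so the convergence is uniform. □
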